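\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The Worst-Case Round Complexity of Finding Stationary Coupled Policies on Bounded-Degree Networks Is $\Theta(\epsilon^{-2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much communication is needed to reach a stationary policy in networked multi-agent reinforcement learning (NMARL) with coupled policies. In this model, the distributed scalable coupled policy (DSCP) algorithm of Dai et al.\ is known to be asymptotically stationary. We keep its assumptions of bounded rewards and bounded, Lipschitz score functions. The degree is bounded, while the parameter dimension and the state spaces may be arbitrarily large. Accuracy $\epsilon$ refers to the root mean square per-agent gradient of the total return. We construct instances with maximum degree three and one-hop coupling on which every algorithm needs $\Omega(\epsilon^{-2})$ rounds. The bound holds with unlimited computation, unlimited message size, and exact knowledge of the local models, and plain gradient ascent matches it. In these instances, rewards and transitions are fully decoupled, so the entire cost comes from the policy parameters. We also determine the effect of the network size up to a factor $(\log N)^{1/3}$. For small $\epsilon$ and a limit $N\geq1/\epsilon$ on the number of agents, the optimal number of rounds lies between constant multiples of $\min\{\epsilon^{-2},(\log N)^{2/3}\epsilon^{-2/3}\}$ and $\min\{\epsilon^{-2},(\log N)\epsilon^{-2/3}\}$. It has order $\epsilon^{-2}$ exactly when $\log N=\Omega(\epsilon^{-2})$.
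\end{abstract}

\section{Introduction}
In networked multi-agent reinforcement learning (NMARL), agents improve a common objective by exchanging information over a graph. The aim of a scalable method is to make each agent's effort depend on its surroundings and not on the size of the network. Dai, Wang, Yu, and Ren~\cite{Dai} pursued this aim for \emph{coupled policies}, in which an agent's action distribution depends on the parameters of its $\kappa_p$-hop neighbors. Their distributed scalable coupled policy (DSCP) algorithm uses a bounded communication radius in each iteration and drives the gradient to zero almost surely. The present paper determines how far any improvement of this guarantee can go in terms of communication rounds.

\subsection{Related literature}
Localized policy gradient methods were developed in~\cite{Qu}, and coupled policies were analyzed in~\cite{Dai}. For continuous spaces, \cite{Wang} gives finite-sample bounds for a per-agent stationarity measure and explains why existing oracle lower bounds do not establish their optimality. A lower bound for unrestricted protocols is known in distributed dynamic programming~\cite{Shihab}. It comes from transitions between machines and is logarithmic in $1/\epsilon$.

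In nonconvex optimization, Carmon et al.~\cite{Carmon} proved that $\Omega(\epsilon^{-2})$ derivative queries are necessary to find a stationary point. Their chain construction underlies the communication lower bounds for consensus problems in~\cite{Sun,Lu}. Those bounds restrict how agents access their functions. They do not apply when an agent can transmit its function or minimize it exactly.

Such operations are permitted in the LOCAL model~\cite{Linial}. The closest work there is that of Balliu et al.~\cite{Balliu} on exact local optima of potentials with finitely many labels. For constant degree, they give an algorithm with polylogarithmically many rounds in $N$. They also prove a lower bound $\Omega(\min\{\Delta,\sqrt N\})$ for maximum degree $\Delta$, and report $\Omega(\log\log N)$ as the best randomized lower bound at constant degree. These results do not address continuous parameters or a guarantee averaged over agents.

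\subsection{Motivation}
Two features of the model in~\cite{Dai} obstruct the usual lower-bound arguments. First, an agent knows its policy map and can exchange models with its neighbors, so nothing can be hidden in an oracle. Second, the objective is bounded on the entire parameter space. A quadratic penalty cannot be used to confine the algorithm, and every minimum, saddle point, or flat region is an acceptable answer. A hard instance must conceal all of them.

This leads to the following question: \emph{With unlimited local resources, can agents find a stationary coupled policy in fewer rounds than gradient ascent, uniformly in the network size?}

\subsection{Contribution}
The results below concern bounded rewards, bounded and Lipschitz scores, a fixed degree bound $\Delta\geq3$, and unrestricted parameter dimension and state spaces.

(i) \textbf{A tight lower bound for all algorithms}: Reaching per-agent accuracy $\epsilon$ requires $\Omega(\epsilon^{-2})$ rounds on some networks of maximum degree three, and gradient ascent attains this order (Theorems~\ref{thm:lower} and~\ref{thm:main}). To our knowledge, this is the first tight size-independent bound on bounded-degree networks that places no restriction on computation or messages.

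(ii) \textbf{Dependence on the network size}: With at most $N$ agents, $N\geq1/\epsilon$, the lower bound becomes $\Omega(\min\{\epsilon^{-2},(\log N/\epsilon)^{2/3}\})$. Algorithms with unlimited local computation match it within a factor $O((\log N)^{1/3})$, and they show that the exponential size of the hardest instances is necessary (Theorems~\ref{thm:upper} and~\ref{thm:main}).

(iii) \textbf{Dependence on the coupled radius}: Without a size limit, the lower bound grows at least quadratically in $\kappa_p$ (Corollary~\ref{cor:radius}).

Section~\ref{sec:pre} collects notation and graph facts, and Section~\ref{sec:model} specifies the model. Section~\ref{sec:design} constructs the hard instances and an accelerated algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:con} concludes. Proofs are given in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
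The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm, and products of Hilbert spaces carry the $\ell_2$-sum norm. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. For a function $y$ on $[0,\tau]$, we write $\avg y=\tau^{-1}\int_0^\tau y(s)\,ds$. The notation $\sum_\pm$ means a sum over both signs.

\subsection{Network}
The network $\mathcal{G}$ is undirected and connected, with $N\geq2$ agents and maximum degree at most $\Delta$. The set of agents within distance $b$ of agent $i$ is $\Nb_i^b$, and $\Nb_i=\Nb_i^1$. We use two published results.

\begin{lemma}[\cite{LPS}]\label{lem:lps}
For every prime $p\equiv1\pmod4$, there is $C_p$ with the following property. For every integer $m\geq3$, there is a connected $(p+1)$-regular graph with girth at least $2m$ and at most $e^{C_pm}$ vertices whose adjacency eigenvalues, other than $p+1$, have absolute value at most $2\sqrt p$.
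\end{lemma}

This is the nonbipartite Ramanujan graph $X^{p,p'}$, where $p'$ is the least prime above $p^m$ with $p'\equiv1\pmod{4p}$. It has fewer than $(p')^3$ vertices and girth at least $2\log_pp'$. The prime number theorem in arithmetic progressions gives $p'=O_p(p^m)$.

\begin{lemma}[{\cite[Lemma 3.1]{MN}}]\label{lem:pad}
There is an absolute constant $C_*$ such that, for every $r>0$, the agents admit a random partition into parts of diameter at most $r$, measured in $\mathcal{G}$, with
\[
\mathbb{P}(\Nb_i^b\text{ is not inside one part})\leq C_*b\log N/r
\]
for every agent $i$ and every $b>0$.
\end{lemma}

\section{The NMARL problem with limited communication}\label{sec:model}
\subsection{The problem setup}
We use the model of~\cite{Dai} with finite state and action spaces. Agent $i$ has a transition kernel $\mathcal{P}_i(s_i'|s_i,a_i)$, a reward $r_i(s_{\Nb_i},a_{\Nb_i})$, a parameter $\theta_i\in\mathbb{R}^d$, and a positive policy $\pi_i(a_i|s_i,\theta_{\Nb_i^{\kappa_p}})$, where $\kappa_p\geq1$. The joint kernel and the joint policy are products. For an initial distribution $\bm\rho$ and $\gamma\in(0,1)$, put
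\[
V_i(\bth)=\E\sum_{t\geq0}\gamma^tr_{i,t},\qquad J(\bth)=\frac1N\sum_iV_i(\bth),
\]
where $r_{i,t}$ is the reward of agent $i$ at time $t$.

\begin{assumption}\label{as:reg}
The rewards satisfy $|r_i|\leq R$. For each $j\in\Nb_i^{\kappa_p}$ and each $(s_i,a_i)$, the score $\nabla_{\theta_j}\log\pi_i$ has norm at most $B$ and is $L$-Lipschitz in $\bth$. Here $R,B,L>0$.
\end{assumption}

These are Assumptions~3 and~4 of~\cite{Dai}. We measure stationarity by the per-agent residual
\begin{equation}\label{eq:res}
\Res(\bth)=\frac1N\sum_i\Big\|\nabla_{\theta_i}\sum_jV_j(\bth)\Big\|^2=N\|\nabla J(\bth)\|^2,
\end{equation}
which is the normalization used in~\cite{Wang}.

The \emph{data} of agent $i$ are the maps $\pi_i,\mathcal{P}_i,r_i$ and the marginal of $\bm\rho$ on $\Nb_i$.

\begin{assumption}\label{as:alg}
All agents know $\mathcal{G},d,\kappa_p,R,B,L,\gamma$ and share a random seed. In a $T$-round algorithm, the output $\theta_i$ is any function of this common information and of the data of the agents in $\Nb_i^T$, measurable in the seed.
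\end{assumption}

Thus computation and message size are unlimited. Let $T^*(\epsilon,N)$ be the least $T$ for which some $T$-round algorithm achieves $\E\Res(\bth)\leq\epsilon^2$ on every instance with at most $N$ agents. We write $T^*(\epsilon,\infty)$ when there is no size limit. Unless called absolute, constants may depend on $\Delta,\kappa_p,R,B,L,\gamma$, but on nothing else.

\begin{remark}\label{rem:dscp}
When the initial state is deterministic, a DSCP iteration can be simulated in $\kappa_p+4$ rounds. One round forms the parameter estimates, after which trajectories are generated locally. One more round evaluates the rewards, $\kappa_p+1$ rounds relay the samples, and a final round exchanges the updated parameters. This count does not depend on the learning rates or on the number of trajectories per iteration.
\end{remark}

\subsection{Preliminary results}
Let $h=\kappa_p+1$ and $M=(\Delta+1)^h$, so that $|\Nb_i^h|\leq M$.

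\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{as:reg}, $V_i$ is determined by the data in $\Nb_i$ and depends only on $\theta_{\Nb_i^h}$. There is a constant $\Lambda$ such that $\|\nabla V_i\|\leq\Lambda$ and $V_i$ is $\Lambda$-smooth. Moreover, any sum $\sum_if_i(x_{\Nb_i^h})$ of $1$-smooth functions is $M$-smooth.
\end{lemma}

In particular, $\Res(\bth)\leq M^2\Lambda^2$ and $\|\nabla J(\bth)\|\leq M\Lambda/\sqrt N$ for every $\bth$. The factor $N$ in \eqref{eq:res} is therefore needed for stationarity to be meaningful on large networks.

\section{Hard instances and an accelerated algorithm}\label{sec:design}
\subsection{A hidden chain on an expander}\label{sec:core}
We plant a label at every vertex of an expander, at each of $m+1$ levels. Stationarity will force most vertices to identify their labels at every level, although a label at level $m$ cannot be inferred from nearby data.

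\textbf{Constants}: Let $q=257$, $Q=\{0,\dots,q-1\}$, and
\[
\chi_a(x)=\cos(x-\pi a/q),\qquad a\in Q.
\]
Fix smooth nondecreasing functions $\psi,S:\mathbb{R}\to[0,1]$. The function $\psi$ equals $0$ up to $\cos\frac{\pi}{2q}$ and $1$ from $\cos\frac{\pi}{4q}$ onward. The function $S$ equals $0$ up to $1/4$ and $1$ from $1/3$ onward. Set $c_0=\sin\frac{\pi}{4q}$ and
\[
C_0=2\|S'\|_\infty\|\psi'\|_\infty,\qquad\beta=\frac1{48(1+2C_0/c_0)}.
\]
Fix a prime $p\equiv1\pmod4$ so large that $D=p+1=2k$ satisfies
\begin{equation}\label{eq:D}
D\geq48^2,\qquad2q^22^{-\beta k}\leq1/4.
\end{equation}
All these constants are absolute.

\textbf{Labels}: Given $m\geq3$, let $H$ be the graph in Lemma~\ref{lem:lps}, with $n\geq2m$ vertices. Orient it along an Euler tour, so that every vertex has $k$ in-neighbors and $k$ out-neighbors. Draw independent uniform labels $z_{v,t}\in Q$ for $v\in H$ and $0\leq t\leq m$. Given the labels, draw independently for each arc $u\to v$ and each $1\leq t\leq m$ a uniform permutation $\sigma_{uv,t}$ of $Q$ subject to
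\begin{equation}\label{eq:plant}
\sigma_{uv,t}(z_{v,t})=z_{u,t-1}.
\end{equation}
The input of $v$ is $I_v=(z_{v,0},(\sigma_{uv,t})_{u\to v,\,1\leq t\leq m})$.

\textbf{Gates}: Introduce a real variable $x_{v,t}$ for every pair $(v,t)$. Let $g_{v,0}=\chi_{z_{v,0}}(x_{v,0})$, and for $t\geq1$ let
\begin{align}
U^\pm_{v,t,a}&=\frac1k\sum_{u\to v}\psi\big(\pm\chi_{\sigma_{uv,t}(a)}(x_{u,t-1})\big),\notag\\
g_{v,t}&=\sum_{a\in Q}\sum_\pm\pm S(U^\pm_{v,t,a})\big(1\pm\chi_a(x_{v,t})\big).\label{eq:gate}
\end{align}
Put $\Phi(x)=\sum_{v,t}g_{v,t}$. Each gate $g_{v,t}$ is determined by $I_v$ and is $2\pi$-periodic in each argument. We call $(v,t)$ \emph{locked} if $|\chi_{z_{v,t}}(x_{v,t})|\geq\cos\frac\pi{4q}$.

\begin{remark}
The two-sign form of \eqref{eq:gate} adapts the link function of~\cite{Carmon}. Here it makes maxima and minima of $\chi_a$ transmit the same label. Periodicity was used to obtain hard bounded functions in the plane in~\cite{HZ}. Permutation constraints on graphs of large girth are familiar from unique games~\cite{CMM}, and threshold gates on expanders from fault-tolerant circuits~\cite{Pip}.
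\end{remark}

\subsection{Realization by coupled policies}\label{sec:real}
Fix an integer $\ell\geq1$. The instance is obtained in three steps.

\textbf{Step 1}: Replace each vertex $v$ of $H$ by a path $P_v$ of $D$ agents, and choose a root $o(v)\in P_v$. Replace each edge $uv$ by a \emph{wire}, which is a path of $\ell$ edges from $P_u$ to $P_v$. Different wires use different endpoints. The resulting network is connected, has maximum degree three, and has $N\leq Dn\ell$ agents.

\textbf{Step 2}: Let $\mathcal{T}_v$ be the tree formed by $P_v$, the wires of the arcs $v\to w$, and the corresponding paths $P_w$. It has at most $(k+1)D\ell$ agents. Every $i\in\mathcal{T}_v$ holds a copy $\xi^i_{v,t}$ of $x_{v,t}$ for each $t$. An agent lies in at most $k+1$ trees, so its copies fit in a vector $\xi^i$ of dimension $d=(k+1)(m+1)$. Any remaining coordinates are unused. Define
\[
\omega(y)=\int_0^y\max\{-1,\min\{1,\ell\sin(s/2)\}\}\,ds.
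\]
This even function takes values in $[0,2\pi]$, is $1$-Lipschitz, and is $\ell$-smooth. With an absolute constant $K$ chosen in Lemma~\ref{lem:wire}, let
\begin{equation}\label{eq:wired}
\tilde\Phi(\xi)=\sum_{v,t}\Big[g_{v,t}(\xi^{o(v)})+K\sum_{ij\in\mathcal{T}_v}\omega(\xi^i_{v,t}-\xi^j_{v,t})\Big].
\end{equation}
Each gate is evaluated at the copies held by its root. The inner sum is over edges, and we call its terms \emph{springs}.

\textbf{Step 3}: Assign the gates of $v$ to $o(v)$ and each spring to one of its endpoints. Let $\Phi_i$ be the sum assigned to agent $i$, which depends only on $\xi^j$ for $j\in\Nb_i$. With an absolute constant $C_3$ chosen in Lemma~\ref{lem:valid}, put
\[
\phi_i(\bth)=\frac{\Phi_i(\sqrt{m/\ell}\,\bth)}{C_3m},\qquad\alpha=\min\Big\{\frac12,\frac B2,\frac L4\Big\}.
\]
The state space of $o(v)$ is the set of possible inputs, and its initial state is $I_v$. Every other agent has a single state. States never change. The actions are $a_i\in\{-1,1\}$, and
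\begin{equation}\label{eq:policy}
\pi_i(a_i|s_i,\theta_{\Nb_i})=\frac{1+\alpha a_i\phi_i(\bth)}2,\qquad r_i=Ra_i,
\end{equation}
where the gates in $\phi_i$ are those specified by $s_i$.

Let $\mathcal{M}(m,\ell)$ denote this finite family of instances. Its members differ only in their deterministic initial states. They use one-hop coupling and hence are admissible for every $\kappa_p\geq1$.

\subsection{Path-lifting algorithm}
To show that the construction is nearly optimal at each network size, we need an algorithm that exploits a bound on $N$.

A \emph{local problem} consists of separable Hilbert spaces $\mathcal{H}_i$ and a sum $f(x)=\sum_if_i(x_{\Nb_i^h})$ with $x_i\in\mathcal{H}_i$. Each $f_i$ is known to agent $i$, bounded below, $1$-smooth, and weakly sequentially lower semicontinuous. Write $f_*=\inf f$ and $\gap(f)=f(0)-f_*$. By Lemma~\ref{lem:smooth}, the functions $f_i=-V_i/\Lambda$ form a local problem after one round.

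For $\tau\geq1$, the \emph{lift} of $f$ has as variables the paths $X_i\in H^1([0,\tau];\mathcal{H}_i)$ with $X_i(0)=0$, normed by
\[
\|X_i\|^2=\|X_i(\tau)\|^2+\avg\big(\|X_i(s)\|^2+\|\dot X_i(s)\|^2\big).
\]
Its objective is $\F=\sum_i\F_i$, where
\begin{equation}\label{eq:lift}
\F_i(X)=f_i(X(\tau))+\avg\Big(f_i(X(s))+\tfrac12\|\dot X_i(s)\|^2\Big).
\end{equation}
Optimization over paths is also the idea behind weighted energy-dissipation functionals~\cite{MS}. Its use here is that different agents can stop at different times along a good path, which makes a partition of the network cheap. Optimization within low-diameter parts is a standard LOCAL technique; see~\cite{Balliu,GKM}.

Put $\delta=1/(32(M+1)^2)$ and $\nu=\delta/(26M)$. Algorithm~\ref{alg} lifts the problem recursively, halving $\tau$ each time.

\begin{algorithm}
\caption{$\mathrm{Lift}(j,f)$}\label{alg}
If $j=0$, return $0$\;
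Set $\tau=2^j$ and form the lift $\F$ of $f$\;
With fresh shared randomness, draw a partition from Lemma~\ref{lem:pad} with $r=\lceil5h\tau C_*\log N/\nu\rceil$\;
Let $\mathcal{Z}$ be the set of agents $i$ for which $\Nb_i^{2h}$ is not inside one part\;
Compute a minimizer $\hat X$ of $\F$ subject to $X_i=0$ for $i\in\mathcal{Z}$, separately in each part\;
Set $X=\hat X+\mathrm{Lift}(j-1,\F(\hat X+\cdot))$\;
Return $X(\tau)$\;
\end{algorithm}

\section{Complexity analysis}\label{sec:analysis}
\subsection{Intermediate lemmas}
The first four lemmas concern the hard instances.

\begin{lemma}\label{lem:chain}
With probability at least $3/4$ over $(z,\sigma)$, the following holds for every $x$. If more than $n/12$ pairs at level $m$ are unlocked, then $|\partial\Phi(x)/\partial x_{v,t}|\geq c_0/2$ for at least $n/24$ pairs $(v,t)$.
\end{lemma}

Lemma~\ref{lem:chain} assumes nothing about $\|x\|$ or $\Phi(x)$, so it covers every kind of approximate critical point.

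\begin{lemma}\label{lem:hide}
For every $v$, the label $z_{v,m}$ is uniform on $Q$ conditionally on $(I_w:\dist_H(v,w)\leq m-2)$.
\end{lemma}

\begin{lemma}\label{lem:wire}
There are absolute constants $K,c_1>0$ with the following property. Given $\xi$, put $x_{v,t}=\xi^{o(v)}_{v,t}$. If $|\partial\Phi(x)/\partial x_{v,t}|\geq c_0/2$ for at least $n/24$ pairs, then $\|\nabla\tilde\Phi(\xi)\|^2\geq c_1n/\ell$.
\end{lemma}

\begin{lemma}\label{lem:valid}
For a sufficiently large absolute constant $C_3$, every instance in $\mathcal{M}(m,\ell)$ satisfies Assumption~\ref{as:reg}. With $\mu=(\alpha R/(1-\gamma))^2$,
\[
\Res(\bth)=\frac{\mu\,\|\nabla\tilde\Phi(\sqrt{m/\ell}\,\bth)\|^2}{C_3^2\,m\ell N}.
\]
\end{lemma}

The remaining lemmas concern Algorithm~\ref{alg}.

\begin{lemma}\label{lem:transfer}
The lift of a local problem is a local problem, and $\F$ is coercive. For every path $X$,
\[
\|\nabla f(X(\tau))\|^2\leq\frac{8(\F(X)-2f_*)}{\tau^2}+4(M+1)^2\|\nabla\F(X)\|^2.
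\]
\end{lemma}

\begin{lemma}\label{lem:glue}
The minimizer $\hat X$ in Algorithm~\ref{alg} exists and can be computed in $r$ rounds. It satisfies
\[
\E[\F(\hat X)-\min\F]\leq\delta\gap(f).
\]
\end{lemma}

Thus an approximate critical point of the lift gives one of $f$, and one partition reduces the gap by a fixed factor. Iterating gives a rate that is quadratic in the number of rounds, without convexity.

\begin{lemma}\label{lem:rec}
$\mathrm{Lift}(j,f)$ uses $O(2^j\log N)$ rounds. Its output $x$ satisfies $\E[f(x)-f_*]\leq3\gap(f)$ and
\[
\E\|\nabla f(x)\|^2\leq48M\,4^{-j}\gap(f).
\]
\end{lemma}

\subsection{Main results}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all integers $m\geq3$ and $\ell\geq1$. The instances in $\mathcal{M}(m,\ell)$ satisfy Assumption~\ref{as:reg} and have maximum degree three, $d\leq Cm$, and at most $\ell e^{Cm}$ agents. For every algorithm satisfying Assumption~\ref{as:alg} with $T<\ell(m-2)$, some member of the family gives
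\[
\mathbb{P}\Big(\Res(\bth)\geq\frac{2c\mu}{m\ell^3}\Big)\geq\frac12,
\]
and therefore $\E\Res(\bth)\geq c\mu/(m\ell^3)$.
\end{theorem}

Taking $\ell=1$ and $m=T+3$ gives $\E\Res(\bth)\geq c\mu/(T+3)$. By Remark~\ref{rem:dscp}, DSCP needs $\Omega(\epsilon^{-2})$ iterations in the worst case, whatever learning rates it uses. The same holds for every variant with a bounded communication radius per iteration, including variants with momentum, exact critics, or exact local optimization.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:reg} and~\ref{as:alg}, for every $T\geq1$ there is a $T$-round algorithm such that, on every instance with $N$ agents,
\[
\E\Res(\bth)\leq C\min\Big\{\frac1T,\ \frac{\log N}{T^2},\ \frac{\log^3N}{T^3}\Big\}.
\]
The first bound is attained by exact gradient ascent with a uniformly chosen output iterate.
\end{theorem}

The first bound is the classical analysis of gradient methods. The other two use unrestricted local optimization and make no claim about computational cost.

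\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:reg} and~\ref{as:alg} hold and $\Delta\geq3$. There are constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\leq\epsilon_0$ and $1/\epsilon\leq N\leq\infty$,
\begin{align*}
T^*(\epsilon,N)&\geq c\min\Big\{\frac1{\epsilon^2},\ \frac{(\log N)^{2/3}}{\epsilon^{2/3}}\Big\},\\
T^*(\epsilon,N)&\leq C\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt{\log N}}\epsilon,\ \frac{\log N}{\epsilon^{2/3}}\Big\}.
\end{align*}
In particular, $T^*(\epsilon,\infty)=\Theta(\epsilon^{-2})$. If $N$ depends on $\epsilon$, then $T^*(\epsilon,N)=\Theta(\epsilon^{-2})$ holds if and only if $\log N=\Omega(\epsilon^{-2})$.
\end{theorem}

Theorem~\ref{thm:main} quantifies the cost of scalability. A guarantee that is independent of $N$ must have exponent at least $2$ in $1/\epsilon$. Allowing a single factor $\log N$ reduces the optimal exponent to $2/3$.

\begin{remark}
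The lower bounds concern the full policy class allowed by Assumption~\ref{as:reg}. The hard policies are nonlinear, and their dimension and state spaces grow with $m$. No lower bound is asserted for the particular softmax class used in the simulations of~\cite{Dai}. The absolute constants have not been optimized.
\end{remark}

\subsection{Extended result for a larger coupled radius}
\begin{corollary}\label{cor:radius}
Suppose Assumptions~\ref{as:reg} and~\ref{as:alg} hold and $\Delta\geq3$. There is an absolute constant $c>0$ such that, for all $\kappa_p\geq1$ and $\epsilon>0$,
\[
T^*(\epsilon,\infty)\geq c\mu\kappa_p^2\epsilon^{-2}-3\kappa_p.
\]
\end{corollary}

One factor $\kappa_p$ is the distance crossed by each link of the chain. The other arises because $\kappa_p$ agents can have the same dependence on the parameters.

\section{Conclusions}\label{sec:con}
Under the regularity assumptions of DSCP, the worst-case number of rounds needed for per-agent stationarity is $\Theta(\epsilon^{-2})$ for every fixed degree bound $\Delta\geq3$, when the network size and the parameter dimension are unrestricted. Parameter coupling alone forces this cost. With a size limit $N\geq1/\epsilon$, the optimal number of rounds was determined within a factor $O((\log N)^{1/3})$. Closing that gap and treating a fixed parameter dimension remain open.

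\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
Let $p_{\bth}(y)$ be the probability of a feasible trajectory $y$ of the agents in $\Nb_i$ up to time $t$. By the product structure, it is a constant times at most $(t+1)M$ policy factors belonging to these agents. This proves the locality claims. It also shows that $\nabla\log p_{\bth}(y)$ is bounded by $b_t=(t+1)M^{3/2}B$ and is $l_t$-Lipschitz, where $l_t=(t+1)M^{3/2}L$.

Integration along a segment gives $\sum_y|p_{\bth}(y)-p_{\bth'}(y)|\leq b_t\|\bth-\bth'\|$. Since $\nabla p=p\nabla\log p$,
\[
\sum_y\|\nabla p_{\bth}(y)-\nabla p_{\bth'}(y)\|\leq(b_t^2+l_t)\|\bth-\bth'\|.
\]
We may therefore take $\Lambda=R\sum_t\gamma^t(b_t+b_t^2+l_t)$.

For the last claim, each block of variables occurs in at most $M$ terms. Hence
\begin{align*}
\|\nabla f(x)-\nabla f(x')\|^2&\leq M\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\\
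&\leq M^2\|x-x'\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
\textit{Step 1: Wrong labels rarely activate a gate.} For $\lambda:V(H)\to Q$ and $t\geq1$, call $v$ \emph{$(\lambda,t)$-confused} if there is $a\neq z_{v,t}$ with $\sigma_{uv,t}(a)=\lambda(u)$ for at least $k/4$ in-neighbors $u$.

Condition on $z$ and fix $\lambda,t$. For $a\neq z_{v,t}$, the values $\sigma_{uv,t}(a)$ are independent over arcs, and each is uniform on $256$ labels. Thus $v$ is confused with probability at most $q2^k256^{-k/4}=q2^{-k}$. These events are independent over $v$. A union bound over $t$, $\lambda$, and vertex sets shows that more than $\beta n$ vertices are confused for some $(\lambda,t)$ with probability at most
\[
mq^n2^n(q2^{-k})^{\beta n}\leq m4^{-n}\leq1/4,
\]
by \eqref{eq:D}. Assume from now on that this event does not occur.

Fix $x$. Let $\lambda_t(u)$ be a label $a$ minimizing $\dist(x_{u,t},\pi a/q+\pi\mathbb{Z})$. If $\psi$ or $\psi'$ is nonzero at $\pm\chi_a(x_{u,t})$, this distance is less than $\pi/(2q)$. In that case $a=\lambda_t(u)$, and only one sign is possible.

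Call $(v,t)$ confused if $t\geq1$ and $v$ is $(\lambda_{t-1},t)$-confused. If a pair with $t\geq1$ is not confused, then $U^\pm_{v,t,a}<1/4$ for all $a\neq z_{v,t}$. The corresponding summands of \eqref{eq:gate} then vanish near $x$.

\textit{Step 2: Terms with correct labels cannot cancel.} For an unconfused pair, differentiation and \eqref{eq:plant} give
\begin{equation}\label{eq:der}
\partial\Phi/\partial x_{v,t}=A_{v,t}\,\chi'_{z_{v,t}}(x_{v,t})+E_{v,t}.
\end{equation}
Here $E_{v,t}$ collects the wrong-label summands of the gates $g_{w,t+1}$ with $v\to w$. To express $A_{v,t}$, abbreviate $U^\pm_{v,t}=U^\pm_{v,t,z_{v,t}}$ and $y_{v,t}=\chi_{z_{v,t}}(x_{v,t})$. Then
\begin{align*}
A_{v,t}={}&S(U^+_{v,t})+S(U^-_{v,t})\\
&+\frac1k\sum_{v\to w}\sum_\pm S'(U^\pm_{w,t+1})\psi'(\pm y_{v,t})(1\pm y_{w,t+1}).
\end{align*}
For $t=0$, the first line is replaced by $1$. For $t=m$, the second line and $E_{v,t}$ are zero. Every term of $A_{v,t}$ is nonnegative.

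By Step~1, a confused pair $(w,t+1)$ contributes at most $C_0/k$ to $|E_{v,t}|$ for each of its $k$ in-neighbors, and other pairs contribute nothing. Hence $\sum_v|E_{v,t}|\leq C_0\beta n$. At each level, the number of pairs that are confused or have $|E_{v,t}|>c_0/2$ is therefore at most
\begin{equation}\label{eq:exc}
\beta n(1+2C_0/c_0)=n/48.
\end{equation}

\textit{Step 3: Locked pairs drive the next level.} Let $t$ be the first level with more than $n/12$ unlocked pairs. We claim that $A_{v,t}\geq1$ for all but $n/48$ vertices. This is immediate for $t=0$.

For $t\geq1$, let $\mathcal{B}$ be the set of vertices unlocked at level $t-1$, so $|\mathcal{B}|\leq n/12$. Let $b(v)$ count the neighbors of $v$ in $\mathcal{B}$. The eigenvalue bound gives
\[
\sum_v\big(b(v)-D|\mathcal{B}|/n\big)^2\leq4D|\mathcal{B}|\leq Dn/3.
\]
A vertex with more than $k/3=D/6$ in-neighbors in $\mathcal{B}$ contributes more than $D^2/144$. There are at most $48n/D\leq n/48$ such vertices. Every other vertex has $U^+_{v,t}+U^-_{v,t}\geq2/3$, so one of these two quantities is at least $1/3$ and $A_{v,t}\geq1$.

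After removing these vertices and those counted in \eqref{eq:exc}, at least $n/24$ unlocked pairs remain at level $t$. Each has $|\chi'_{z_{v,t}}(x_{v,t})|>c_0$, and \eqref{eq:der} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
Every arc whose permutations are revealed lies in the ball of radius $m-1$ around $v$. This ball induces a tree, because the girth is at least $2m$.

Form a graph on all pairs by joining $(u,t-1)$ to $(w,t)$ whenever $\sigma_{uw,t}$ is revealed. Let $\mathcal{C}$ be the component of $(v,m)$. Along a walk, the level increases by one for each arc traversed forward and decreases by one for each arc traversed backward. In a tree, the total change depends only on the endpoints. Thus $\mathcal{C}$ contains at most one pair over each vertex $u$, and its level is at least $m-\dist_H(v,u)\geq1$. It follows that $\mathcal{C}$ is a tree with no pair at level zero.

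The joint law of the labels and the revealed permutations is uniform over all tuples satisfying \eqref{eq:plant}. Conditionally on the revealed inputs, the labels are therefore uniform over the solutions of these constraints with the revealed level-zero values. The solution set is a product over components. Since the constraints are bijections, $\mathcal{C}$ has exactly one solution for each value of $z_{v,m}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wire}}
\begin{proof}
Let the absolute constant $C_1$ bound all first and second partial derivatives of a gate. A gate has at most $k+1$ arguments, and each pair occurs in at most $k+1$ gates. Call $(v,t)$ \emph{quiet} if
\[
\sum_{i\in\mathcal{T}_v}\big|\partial\tilde\Phi/\partial\xi^i_{v,t}\big|<c_0/4.
\]

Fix a quiet pair and an edge $ij$ of $\mathcal{T}_v$. Sum its partial derivatives over one component of $\mathcal{T}_v-ij$. All springs cancel except the one on $ij$. With $y=\xi^i_{v,t}-\xi^j_{v,t}$, we obtain
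\[
K|\omega'(y)|\leq C_2:=c_0/4+(k+1)C_1.
\]
For $K>C_2$, the clipping in $\omega'$ is inactive. Hence $|\sin(y/2)|\leq C_2/(K\ell)$ and $\dist(y,2\pi\mathbb{Z})\leq\pi C_2/(K\ell)$. Summing along the tree shows that every copy of a quiet pair agrees with $x_{v,t}$ modulo $2\pi$ up to an error
\[
\eta=\pi(k+1)DC_2/K.
\]
Choose $K>C_2$ so large that $(k+1)^2C_1\eta\leq c_0/4$.

Suppose that $(v,t)$ and all pairs sharing a gate with it are quiet. In the sum of the partial derivatives over all its copies, every spring cancels. By periodicity of the gates,
\[
\Big|\sum_{i\in\mathcal{T}_v}\frac{\partial\tilde\Phi(\xi)}{\partial\xi^i_{v,t}}-\frac{\partial\Phi(x)}{\partial x_{v,t}}\Big|\leq(k+1)^2C_1\eta\leq\frac{c_0}4.
\]
Consequently $|\partial\Phi(x)/\partial x_{v,t}|<c_0/2$.

Each pair shares a gate with at most $(k+1)^2$ pairs, including itself. The hypothesis therefore yields at least $n/(24(k+1)^2)$ pairs that are not quiet. By the Cauchy--Schwarz inequality, each contributes at least $(c_0/4)^2/((k+1)D\ell)$ to $\|\nabla\tilde\Phi\|^2$. Different pairs use different coordinates, so these contributions add.
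\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
All implicit constants in this proof are absolute. The function $\Phi_i$ is a sum of $O(m)$ terms. Each term has $O(1)$ variables, and each variable occurs in $O(1)$ terms. Each term has value and first derivatives $O(1)$ and is $O(\ell)$-smooth. Thus, for a suitable $C_3$ and every state, $|\Phi_i|\leq C_3m$, $\|\nabla\Phi_i\|\leq C_3\sqrt m$, and $\Phi_i$ is $C_3\ell$-smooth.

After rescaling, $|\phi_i|\leq1$, $\|\nabla\phi_i\|\leq1$, and $\phi_i$ is $1$-smooth. The score of \eqref{eq:policy} is
\[
\nabla\log\pi_i=\frac{\alpha a_i\nabla\phi_i}{1+\alpha a_i\phi_i}.
\]
Its norm is at most $2\alpha\leq B$, and its Lipschitz constant is at most $2\alpha+4\alpha^2\leq L$. Finally, $V_i=\alpha R\phi_i/(1-\gamma)$, and the formula for $\Res$ follows from the chain rule.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
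\begin{proof}
Each $\F_i$ is bounded below. Differentiating \eqref{eq:lift} and applying the Cauchy--Schwarz inequality to the three parts of the path norm shows that $\F_i$ is $1$-smooth. Weak convergence of paths implies weak convergence of their values at each time. Fatou's lemma and convexity of the kinetic term then give weak sequential lower semicontinuity. Coercivity follows from $\|X(s)\|^2\leq\tau^2\avg\|\dot X\|^2$.

Let $\Gamma=\nabla\F(X)$, let $g$ be its path norm, and put $Y=X-\Gamma$. By definition of the gradient, every path $Z$ satisfies
\begin{multline*}
\langle\nabla f(X(\tau))-\Gamma(\tau),Z(\tau)\rangle\\
+\avg\big(\langle\nabla f(X)-\Gamma,Z\rangle+\langle\dot Y,\dot Z\rangle\big)=0.
\end{multline*}
Take first compactly supported $Z$, and then integrate by parts for general $Z$. This shows that $Y$ is twice continuously differentiable and
\begin{equation}\label{eq:EL}
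\begin{aligned}
\ddot Y&=\nabla f(X)-\Gamma,\\
\dot Y(\tau)&=-\tau\big(\nabla f(X(\tau))-\Gamma(\tau)\big).
\end{aligned}
\end{equation}

Define $W(s)=\frac12\|\dot Y(s)\|^2-(f(Y(s))-f_*)$. Since $f$ is $M$-smooth,
\begin{equation}\label{eq:W}
|\dot W(s)|\leq(M+1)\|\dot Y(s)\|\,\|\Gamma(s)\|.
\end{equation}
Young's inequality gives
\begin{align*}
W(\tau)&\leq\avg W+\tau\avg|\dot W|\\
&\leq\avg\|\dot Y\|^2+\tfrac12\tau^2(M+1)^2g^2.
\end{align*}
Therefore
\[
\|\dot Y(\tau)\|^2\leq4(\F(Y)-2f_*)+\tau^2(M+1)^2g^2.
\]
The $M$-smoothness of $\F$ gives $\F(Y)\leq\F(X)+Mg^2/2$. By \eqref{eq:EL},
\[
\|\nabla f(X(\tau))\|^2\leq2g^2+2\|\dot Y(\tau)\|^2/\tau^2.
\]
Combining these bounds and using $\tau\geq1$, the coefficient of $g^2$ is at most $2+4M+2(M+1)^2\leq4(M+1)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:glue}}
\begin{proof}
Both the constrained and the unconstrained minima exist, by coercivity and weak lower semicontinuity. If $\F_i$ involves some $j\notin\mathcal{Z}$, then $\Nb_i^h\subseteq\Nb_j^{2h}$ lies in the part of $j$. The constrained problem thus separates over parts. In $r$ rounds, every agent learns all terms of its part and selects a minimizer by a common rule.

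Write $G=\gap(f)$, and let $X$ be an unconstrained minimizer, chosen independently of the partition. We modify $X$ into a feasible path.

\textit{Step 1: Kinetic energies.} Put $e_j(s)=\frac12\|\dot X_j(s)\|^2$. Equation \eqref{eq:EL} with $\Gamma=0$ gives $\dot e_j=\langle\nabla_jf(X),\dot X_j\rangle$. Since $\F(X)\leq\F(0)=2f(0)$, we have $\avg\sum_je_j\leq2G$. By \eqref{eq:W}, $W$ is constant, so $W=\avg W\leq2G$ and $\sum_je_j(0)\leq3G$.

\textit{Step 2: Stopping near the boundary.} Let $d_j=\dist(j,\mathcal{Z})/h$, with $d_j=\infty$ if $\mathcal{Z}$ is empty. Draw an independent uniform $\zeta\in[0,\tau]$, and set
\begin{align*}
t_j&=\min\{\tau,\max\{0,d_j-\zeta\}\},\\
\tilde X_j(s)&=X_j(\min\{s,t_j\}).
\end{align*}
The path $\tilde X$ is feasible, and its kinetic term is at most that of $X$.

Let $t_i^-$ and $t_i^+$ be the minimum and maximum of $t_j$ over $\Nb_i^h$. Then $t_i^+-t_i^-\leq2$. For almost every $s$,
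\[
\frac d{ds}f_i(\tilde X(s))=\sum_{j\in\Nb_i^h:\,s<t_j}\langle\nabla_jf_i(\tilde X(s)),\dot X_j(s)\rangle.
\]
Replace $\tilde X(s)$ by $X(s)$ inside the gradient. This causes no error outside $[t_i^-,t_i^+]$. By $1$-smoothness, the integral of the absolute error is at most
\[
\frac12\Big(\int_{t_i^-}^{t_i^+}\|\dot X_{\Nb_i^h}\|\,ds\Big)^2\leq\eta_i:=2\int_{t_i^-}^{t_i^+}\sum_{j\in\Nb_i^h}e_j\,ds.
\]
After the replacement, the sum over $i$ is $\sum_{j:s<t_j}\dot e_j(s)$. Hence
\[
f(\tilde X(s))\leq f(0)+\sum_j\big[e_j(\min\{s,t_j\})-e_j(0)\big]+\sum_i\eta_i.
\]
Also $f(X(s))=f(0)+\sum_j[e_j(s)-e_j(0)]$. Subtracting and using $e_j\geq0$, we obtain
\begin{equation}\label{eq:cost}
\F(\tilde X)-\F(X)\leq2\sum_{j:t_j<\tau}e_j(t_j)+2\sum_i\eta_i.
\end{equation}

\textit{Step 3: Expected cost.} If $d_i\leq2\tau+1$, then $\Nb_i^{5h\tau}$ is not inside one part. This event has probability at most $\nu$.

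The event $t_j<\tau$ requires $d_j<2\tau$. Given the partition, $t_j$ has density at most $1/\tau$ on $(0,\tau)$. Thus
\[
\E\sum_{j:t_j<\tau}e_j(t_j)\leq\nu\sum_j\big(e_j(0)+\avg e_j\big)\leq5\nu G.
\]
For $s\in(0,\tau)$, the event $t_i^-<s<t_i^+$ requires $|d_i-\zeta-s|<1$, and in particular $d_i\leq2\tau+1$. Its probability is at most $2\nu/\tau$. Therefore
\[
\E\sum_i\eta_i\leq4\nu M\avg\sum_je_j\leq8\nu MG.
\]
Since $\F(\hat X)\leq\F(\tilde X)$, \eqref{eq:cost} bounds the expected excess by $26M\nu G=\delta G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}
\begin{proof}
A level uses $r$ rounds to compute $\hat X$ and $h$ rounds to communicate the shift. These costs sum to $O(2^j\log N)$.

We prove both inequalities by induction on $j$, for all local problems at once. Let $G=\gap(f)$. For $j=0$, they follow from $\|\nabla f(0)\|^2\leq2MG$.

For $j\geq1$, the shifted lift has expected gap at most $\delta G$ by Lemma~\ref{lem:glue}. Apply the induction hypothesis conditionally on the partition. Since $\min\F-2f_*\leq2G$,
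\begin{align*}
\E[\F(X)-2f_*]&\leq2G+3\delta G\leq3G,\\
\E\|\nabla\F(X)\|^2&\leq48M\,4^{1-j}\delta G.
\end{align*}
The first claim follows from $f(X(\tau))-f_*\leq\F(X)-2f_*$. Lemma~\ref{lem:transfer} and the choice of $\delta$ give
\[
\E\|\nabla f(X(\tau))\|^2\leq(24+24M)4^{-j}G\leq48M\,4^{-j}G.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The degree, dimension, and size bounds follow from Section~\ref{sec:real} and Lemma~\ref{lem:lps}. Assumption~\ref{as:reg} holds by Lemma~\ref{lem:valid}.

Draw $(z,\sigma)$ as in Section~\ref{sec:core}, independently of the seed. From the output $\bth$, form $\xi=\sqrt{m/\ell}\,\bth$ and $x_{v,t}=\xi^{o(v)}_{v,t}$. The data within distance $T$ of $o(v)$ reveal only the initial states within distance $T+1\leq\ell(m-2)$. Since
\[
\dist(o(v),o(w))\geq\ell\dist_H(v,w),
\]
$x_{v,m}$ is a function of the seed and of the inputs $I_w$ with $\dist_H(v,w)\leq m-2$.

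A real number satisfies the locking condition for at most one label. By Lemma~\ref{lem:hide}, $(v,m)$ is locked with probability at most $1/q$. Markov's inequality shows that at least $11n/12$ pairs at level $m$ are locked with probability at most $12/(11q)<1/4$.

With probability at least $1/2$, therefore, more than $n/12$ of these pairs are unlocked and the event in Lemma~\ref{lem:chain} holds. Lemmas~\ref{lem:wire} and~\ref{lem:valid} then give
\[
\Res(\bth)\geq\frac{\mu c_1n}{C_3^2m\ell^2N}\geq\frac{c_1}{C_3^2D}\cdot\frac\mu{m\ell^3}.
\]
By averaging, some fixed instance has this property with probability at least $1/2$ over the seed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $f_i=-V_i/\Lambda$, so that $\Res=\Lambda^2\|\nabla f\|^2/N$. Since $\Res$ is bounded, we may assume that $T$ exceeds any fixed constant. The agents know $N$, so it suffices to attain the three bounds separately.

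\textit{First bound.} A gradient step on $f$ with step size $1/M$ takes $2h$ rounds and decreases $f$ by at least $\|\nabla f\|^2/(2M)$. Starting at $\bth^0$ and choosing uniformly among the first $K'$ iterates gives
\begin{equation}\label{eq:gd}
\E\|\nabla f(\bth)\|^2\leq2M(f(\bth^0)-f_*)/K'.
\end{equation}
Since $|V_i|\leq R/(1-\gamma)$, we have $f(0)-f_*=O(N)$. Take $\bth^0=0$ and $K'$ proportional to $T$.

\textit{Second bound.} Draw a partition from Lemma~\ref{lem:pad} with $r=\lfloor T/3\rfloor$. Each part $\mathcal{C}$ chooses its parameters to minimize $\sum_{i:\Nb_i^h\subseteq\mathcal{C}}f_i$ within an additive error $|\mathcal{C}|/r$. Call the result $\bth^0$. Each omitted term has bounded oscillation, and a given term is omitted with probability at most $C_*h\log N/r$. Hence
\begin{equation}\label{eq:warm}
\E[f(\bth^0)-f_*]=O(N\log N/T).
\end{equation}
Apply \eqref{eq:gd} with the remaining rounds.

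\textit{Third bound.} If $T$ is at most a fixed multiple of $\log N$, boundedness of $\Res$ suffices. Otherwise, compute $\bth^0$ as above and output $\bth^0+\mathrm{Lift}(j,f(\bth^0+\cdot))$, where $j$ is the largest value permitted by the remaining rounds. Then $2^j=\Omega(T/\log N)$. Lemma~\ref{lem:rec} and \eqref{eq:warm} give $\E\|\nabla f(\bth)\|^2=O(N\log^3N/T^3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, take $c,C$ from Theorem~\ref{thm:lower}, let $c_2=\min\{1,c\mu/2\}$, and set
\[
m=\Big\lfloor\min\Big\{\frac{\log N}{3C},\frac{c_2}{\epsilon^2}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\Big(\frac{c_2}{m\epsilon^2}\Big)^{1/3}\Big\rfloor.
\]
Because $N\geq1/\epsilon$, a small enough $\epsilon_0$ ensures $m\geq3$. Also $1\leq\ell\leq\epsilon^{-2/3}\leq N^{2/3}$. The instances in $\mathcal{M}(m,\ell)$ thus have at most $N$ agents.

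Any algorithm with fewer than $\ell(m-2)$ rounds has expected residual at least $c\mu/(m\ell^3)\geq2\epsilon^2$ on one of them. Hence
\[
T^*(\epsilon,N)\geq\ell(m-2)\geq\tfrac16c_2^{1/3}(m/\epsilon)^{2/3},
\]
which is the stated bound. It has order $\epsilon^{-2}$ when $\log N=\Omega(\epsilon^{-2})$. Conversely, $T^*(\epsilon,N)=\Omega(\epsilon^{-2})$ and $T^*(\epsilon,N)=O(\sqrt{\log N}/\epsilon)$ imply $\log N=\Omega(\epsilon^{-2})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:radius}}
\begin{proof}
Start from the construction with $\ell=1$, which has $N_0=Dn$ agents. Group the terms of \eqref{eq:wired} by edges. Each spring goes to its own edge, and the gates of $v$ go to an edge of $P_v$ incident to $o(v)$. Rescale the sum on an edge $e$ as in Step~3 of Section~\ref{sec:real}, obtaining $\phi_e$. As in Lemma~\ref{lem:valid}, for large enough $C_3$ this function is bounded by $1$, $1$-Lipschitz, and $1$-smooth. It depends only on the parameters of the endpoints of $e$.

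Replace every edge by a path of $\kappa_p$ edges. The new network has maximum degree three and at most $\frac32\kappa_pN_0$ agents. Give $\phi_e/3$ to $\kappa_p$ of the $\kappa_p+1$ agents on the path replacing $e$. Each of them is within distance $\kappa_p$ of both endpoints. An agent receives at most three functions, and we use their sum as $\phi_i$ in \eqref{eq:policy}. Agents receiving gates of $v$ have state $I_v$. The parameters of the new agents are unused. Assumption~\ref{as:reg} holds as before.

Now $\sum_i\phi_i=(\kappa_p/3)\sum_e\phi_e$. The residual is therefore at least an absolute constant times $\kappa_p$ times the expression in Lemma~\ref{lem:valid} with $N=N_0$ and $\ell=1$. Every agent holding $I_w$ is at distance at least $\kappa_p\dist_H(v,w)$ from $o(v)$. The proof of Theorem~\ref{thm:lower} thus gives $\E\Res\geq c\mu\kappa_p/m$ on some instance whenever $T<\kappa_p(m-2)$.

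Choosing $m=\lfloor T/\kappa_p\rfloor+3$ yields $\E\Res\geq c\mu\kappa_p^2/(T+3\kappa_p)$, which proves the corollary.
\end{proof}

\end{document}
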